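# Secant-type methods of order approaching three with almost everywhere convergence for square-free polynomials of degree at least three

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Secant-type methods that evaluate $f$ and $f'$ once per iteration attain order $1+\sqrt3$ with two points, and orders approaching 3 with more points, when started near a simple root. We remove the need for a good start for complex polynomials of degree at least three with simple roots, without extra evaluations or loss of order. For each $m\ge1$ we define a deterministic iteration, rational in the data at $m+1$ points and in one auxiliary parameter. Its local order for smooth functions is at least $\rho_m$, where $\rho_1=1+\sqrt3$, $\rho_2\approx2.920$ and $\rho_m\to3$. For every such polynomial, all distinct initial points outside a finite set, and almost every initial parameter, it converges to a root with this order. Averaged over the initial parameter, accuracy $\varepsilon$ takes at most $\log\log(1/\varepsilon)/\log\rho_m+C$ iterations, where $C$ depends on the polynomial, on $m$ and on the initial points.

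*Mathematics Subject Classification:* 65H05, 65H04, 37F10.

*Key words and phrases:* Secant-type methods; Methods with memory; Simple root; Order of convergence; Global convergence; Lattès map.

## 1 Introduction

An iterative method for $f(x)=0$ is judged by its speed near a root and by the set of initial points from which it finds one. The Newton and secant methods,

$$x_{n+1}=x_n-\frac{f(x_n)}{f'(x_n)},\qquad x_{n+1}=x_n-\frac{x_n-x_{n-1}}{f(x_n)-f(x_{n-1})}f(x_n),\tag{1}$$

have orders 2 and $(1+\sqrt5)/2$. The main theorem of Thukral [13] gives order $1+\sqrt3$ for a rational formula in the values of $f$ and $f'$ at the last two iterates. Traub [14] obtained orders $\rho_m\to3$ with longer memory, and Brent, Winograd and Wolfe [1] proved that no locally convergent scheme using $f$ and $f'$ at its iterates has order above 3. These convergence theorems assume that the initial points are close to the root.

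For rational formulas this assumption is hard to remove. McMullen [7] proved that, in degree at least four, no iteration in one complex variable that is rational in the variable and the coefficients finds a root for an open dense set of polynomials and initial points. The Weierstrass and Ehrlich–Aberth methods, which use several variables, also fail on open sets [9, 3]. Known remedies include complex conjugation [10] and a new independent random number at every step [12].

In this paper we construct secant-type methods that keep Traub's orders and need no good start for polynomials of degree at least three with simple roots. They use one value of $f$, one value of $f'$ and a fixed number of arithmetic operations per step. They use no comparisons, no conjugation and no knowledge of the degree. They carry one parameter, updated by a fixed rational map, and convergence holds for almost every initial value of that parameter. The local orders (Theorem 1) are those of [14]. The new result is the global convergence, with its bound on the mean cost (Theorem 2).

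Section 2 contains definitions and tools. The methods are defined and analysed in Section 3. Sections 4 and 5 compare them with established methods.

## 2 Preliminaries

Let $x_n\to\alpha$ and $e_n=x_n-\alpha$.

**Definition 1:** The sequence has *order at least* $\rho>1$ if $|e_n|\le C\theta^{\rho^n}$ for some $C>0$ and $0<\theta<1$. It has *exact order* $\rho$ if $|e_{n+1}|/|e_n|^\rho$ has a finite nonzero limit.

**Definition 2:** A method of order $\rho$ with $r$ evaluations per iteration has *efficiency index* $\rho^{1/r}$.

**Definition 3:** For $m\ge1$, $\rho_m$ is the positive root of

$$\rho^{m+1}=2(1+\rho+\dots+\rho^m).\tag{2}$$

Thus $\rho_1=1+\sqrt3$, and $\rho_m=3-2\rho_m^{-m-1}$ increases to 3.

We write $D(w,r)$ for an open disc, $|E|$ for area, and $h^\#=|h'|/(1+|h|^2)$. Meromorphic functions are regarded as maps to the Riemann sphere $\widehat{\mathbb C}$, and the constant $\infty$ is allowed. We use two classical theorems (see [8]).

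* *Montel.* Meromorphic functions omitting three fixed values form a normal family. In particular, such a function on $D(w,r)$ satisfies $h^\#\le C/r$ on $D(w,r/2)$.
* *Picard.* A meromorphic function on a punctured disc that omits three values extends meromorphically to the centre.

The following lemma is a form of the mean porosity estimate of Koskela and Rohde [6].

**Lemma 1:** Let $E\subset[0,1]^2$ be measurable, $J\ge1$ and $0<\sigma\le1/2$. Suppose that for each $w\in E$ there are radii $s_1,\dots,s_J\in(0,1]$ with $s_{\nu+1}\le\frac34s_\nu$, and points $z_\nu$ with $|z_\nu-w|\le s_\nu$ and $D(z_\nu,\sigma s_\nu)\cap E=\emptyset$. Then, with an absolute constant $C$,

$$|E|\le C\left(\frac{\log(1/\sigma)}{J\sigma^2}\right)^9.$$

**Proof:** Assume $E\ne\emptyset$. By Whitney's theorem [11, Ch. VI], $\mathbb C\setminus\overline E$ is a union of squares $Q$ with disjoint interiors and $\operatorname{diam}Q\le\operatorname{dist}(Q,E)\le4\operatorname{diam}Q$. Let $Q^*$ be the concentric disc of radius $6\sigma^{-1}\operatorname{diam}Q$. Put $F=\sum\mathbf 1_{Q^*}$, summed over the squares contained in $D(0,4)$.

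A square containing $z_\nu$ satisfies $\sigma s_\nu/5\le\operatorname{diam}Q\le s_\nu$. Hence it lies in $D(0,4)$, has $w\in Q^*$, and serves at most $C\log(1/\sigma)$ indices $\nu$. Therefore $F\ge cJ/\log(1/\sigma)$ on $E$.

The uncentred maximal operator $\mathcal M$ is bounded on $L^{9/8}$ [11, Ch. I]. So, for $h\ge0$,

$$\int Fh\le C\sigma^{-2}\sum_Q|Q|\inf_Q\mathcal Mh\le C\sigma^{-2}\int_{D(0,4)}\mathcal Mh\le C\sigma^{-2}\|h\|_{9/8}.$$

Thus $\|F\|_9\le C\sigma^{-2}$, and Chebyshev's inequality finishes the proof. ∎

## 3 Development of the methods and convergence analysis

Fix $m\ge1$. Put $N=2m+10$, $M_j=4^{m+2-j}$ for $0\le j\le m$, and

$$u=\frac f{f'},\qquad g=\frac f{1+f^N},\qquad \phi=\frac g{f'}.$$

Let $H_n$ be the polynomial of degree at most $2m+1$ that matches $g$ and $g'$ at $x_n,\dots,x_{n-m}$, and let $q_n=H_n''(x_n)/2$. For $m=1$,

$$q_n=\frac{2g'(x_n)+g'(x_{n-1})-3g[x_n,x_{n-1}]}{x_n-x_{n-1}},$$

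where the bracket is a divided difference. Given distinct initial points $x_{-m},\dots,x_0$ and a *seed* $t_0$, the new method is

$$x_{n+1}=\frac{x_n-u(x_n)-\dfrac{q_nu(x_n)^2}{f'(x_n)}+f(x_n)^N\Big(t_n+\sum_{j=0}^m\phi(x_{n-j})^{M_j}\Big)}{1+f(x_n)^N},\tag{3}$$

$$t_{n+1}=\frac{(t_n^2+1)^2}{4t_n(t_n^2-1)}.\tag{4}$$

The only new evaluations in a step are $f(x_n)$ and $f'(x_n)$.

When $f(x_n)$ is small, (3) is essentially Chebyshev's method with an interpolated second derivative, a device of Traub [14]. When $f(x_n)$ is large, the parameter moves the iterate around the plane. The powers of $\phi$ prevent cancellation between poles caused by different stored points. The map (4) is the classical example of Lattès [8].

### 3.1 Local convergence

**Theorem 1:** Let $\alpha$ be a simple root of $f$, where $f$ is holomorphic near $\alpha$, or real and of class $C^{2m+2}$ near $\alpha$ (with real initial data). Let the seed satisfy $\sup_n4^{-n}|t_n|<\infty$. Suppose that the initial points are distinct and sufficiently close to $\alpha$, with $x_0$ the closest. Then (3) either reaches $\alpha$ or converges to it with order at least $\rho_m$. In the latter case

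$$\frac{e_{n+1}}{e_n^2e_{n-1}^2\cdots e_{n-m}^2}\longrightarrow\kappa=\frac{f^{(2m+2)}(\alpha)}{(2m+2)!\,f'(\alpha)},\tag{5}$$

and the exact order is $\rho_m$ if $\kappa\ne0$.

One admissible seed is the fixed point $(1+2/\sqrt3)^{1/2}$ of (4).

**Proof:** The interpolation remainder gives

$$\tfrac12g''(x_n)-q_n=\kappa_nf'(\alpha)\prod_{j=1}^m(e_n-e_{n-j})^2,$$

where $\kappa_nf'(\alpha)$ is a divided difference of $g$ of order $2m+2$ on the stored points. Since $g-f=-f^{N+1}/(1+f^N)$, we have $g''(x_n)=f''(x_n)+O(e_n)$, and $\kappa_n\to\kappa$ as the stored points tend to $\alpha$. The Chebyshev step $x-u-f''u^2/(2f')$ has error $O(e_n^3)$. Hence, for stored points in a fixed neighbourhood of $\alpha$,

$$e_{n+1}=\kappa_n\prod_{j=0}^me_{n-j}^2+O\big(|e_n|^3+|t_n||e_n|^N\big).\tag{6}$$

For sufficiently close initial points, induction gives $|t_n||e_n|^2\le1$ and $|e_{n+1}|\le|e_n|/2$. The iterates therefore remain distinct until $\alpha$ is reached, and

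$$\Big|e_{n+1}-\kappa_n\prod_{j=0}^me_{n-j}^2\Big|\le C|e_n|^3.\tag{7}$$

Enlarge $C$ so that $|\kappa_n|\le C$, and choose $0<\gamma\le1$ with $2C\gamma^2\le1$. For some $n_0$ the bound

$$|e_{n_0+i}|\le\gamma\,2^{-\rho_m^i}\tag{8}$$

holds for $0\le i\le m$. By (7), (2) and $\rho_m<3$, it then holds for all $i\ge0$. So the order is at least $\rho_m$.

Suppose that no $e_n$ vanishes, and put $y_n=|e_n|/\prod_{j=1}^m|e_{n-j}|^2$. By (7), $y_{n+1}\le C|e_{n-m}|^2(1+y_n)$, so $y_n\to0$. Dividing (7) by $\prod_{j=0}^m|e_{n-j}|^2$ proves (5).

Finally let $\kappa\ne0$, $v_n=\log|e_{n+1}|-\rho_m\log|e_n|$ and $a_j=2\sum_{i=1}^{m+1-j}\rho_m^{-i}$. Then (5) gives $\sum_{j=0}^ma_jv_{n-j}\to\log|\kappa|$. Since $1=a_0>a_1>\dots>a_m>0$, the Eneström–Kakeya theorem places all zeros of $\sum a_jr^{m-j}$ in $|r|<1$. This linear recurrence is therefore stable, and $v_n$ converges. ∎

### 3.2 Global convergence

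**Theorem 2:** Let $f$ be a complex polynomial of degree at least three whose roots are all simple. Let $x_{-m},\dots,x_0$ be any distinct points at which $ff'(1+f^N)\ne0$.

(i) For almost every seed $t_0\in\mathbb C$, the iteration (3)–(4) is defined for all $n$ and converges to a root $\alpha$ with order at least $\rho_m$. Relation (5) holds, and the exact order is $\rho_m$ if $\kappa\neq0$.

(ii) Let $t_0$ be uniformly distributed on the Riemann sphere. There is an index $n_0=n_0(t_0)$ such that

$$|x_{n_0+i}-\alpha|\le2^{-\rho_m^i}\quad(i\ge0),\qquad \operatorname{Prob}(n_0>n)\le Cn^{-2}\quad(n\ge1).$$

In particular, for $0<\varepsilon\le1/e$, the mean number of iterations needed for accuracy $\varepsilon$ is at most

$$\frac{\log\log(1/\varepsilon)}{\log\rho_m}+C.$$

The constant $C$ depends only on $f$, $m$ and the initial points.

The parameters $t_n$ cannot be treated as independent trials, because the seed determines all of them and all the iterates. We regard the iterates as meromorphic functions of the seed. We then show that the set of slow seeds has holes at many scales, and apply Lemma 1.

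**Notation.** Unless stated otherwise, constants depend only on $f$, $m$ and the initial points. Let $Z$ be the set of roots of $f$, and $P$ the set of zeros of $f'(1+f^N)$. These sets are disjoint, $P$ is exactly the set of poles of $\phi$, and $\phi(\infty)=0$. Fix $R$ with $Z\cup P\subset D(0,R-1)$. Put

$$\Lambda=\max(1,|\phi|),\qquad b=\frac{f^N}{1+f^N}.$$

The function $b$ vanishes only on $Z$, has its poles in $P$, and satisfies $b(\infty)=1$. Write (3) as

$$x_{n+1}=G(x_n,\dots,x_{n-m})+b(x_n)\Big(t_n+\sum_{j=0}^m\phi(x_{n-j})^{M_j}\Big)=W(x_n,\dots,x_{n-m})+b(x_n)t_n.\tag{9}$$

**Lemma 2:** The function $G(y_0,\dots,y_m)$ is a finite sum of products $h_0(y_0)\cdots h_m(y_m)$ of rational functions satisfying $|h_j|\le C\Lambda^6$ on $\widehat{\mathbb C}$. In particular, $W$ is holomorphic on $(\widehat{\mathbb C}\setminus P)^{m+1}$. For $y_0$ near $\alpha\in Z$,

$$|G-\alpha|\le C|y_0-\alpha|^2\prod_{j=1}^m\Lambda(y_j)^6.\tag{10}$$

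**Proof:** For the function $1/(\xi-x)$, the Hermite interpolant $H$ at $y_0,\dots,y_m$ satisfies

$$H(x)=\frac1{\xi-x}\Big(1-\prod_{j=0}^m\frac{(x-y_j)^2}{(\xi-y_j)^2}\Big),\qquad \frac{H''(y_0)}2=\frac1{(\xi-y_0)^3}\Big(1-\prod_{j=1}^m\frac{(y_0-y_j)^2}{(\xi-y_j)^2}\Big).$$

Since $g(\infty)=0$, the function $g$ is the sum of its principal parts. A pole $\xi$ of order $\mu$ is handled by differentiating the last identity at most $\mu-1$ times in $\xi$. Hence $q$ is a linear combination of products $\prod_jy_j^{i_j}(\xi-y_j)^{-k_j}$ with nonnegative exponents, where $i_0\le2m$, $k_0\le\mu+2$, and $i_j\le k_j\le\mu+1$ for $j\ge1$.

The pole of $\phi$ at $\xi$ has order at least $\mu$. So the factors with $j\ge1$ are $O(\Lambda^2)$ on the sphere. The factor with $j=0$ is $O(\Lambda^3)$ on bounded sets and $O(|y_0|^{2m})$ at infinity. In $G$ it is multiplied by $f^2/(f'^3(1+f^N))$, which is $O(\Lambda^3)$ on bounded sets, is $O(|y_0|^{-N})$ at infinity, and has double zeros on $Z$.

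The remaining term of $G$ is $(y_0-u(y_0))/(1+f(y_0)^N)$. It is $O(\Lambda)$ on the sphere and equals $\alpha+O(|y_0-\alpha|^2)$ near $\alpha$. ∎

**Parametrisation of the seed.** Let $\Omega$ be the lattice of Gaussian integers. The Weierstrass function with $\wp'^2=4\wp^3-4\wp$ has period lattice $\omega\Omega$ for some $\omega>0$. Put $t(z)=\wp(\omega z)$. By the duplication formula, the seed $t_0=t(z)$ gives $t_n=t(2^nz)$. Define

$$\tau(z)=\operatorname{dist}(z,\Omega)^{-2},\qquad\tau_n(z)=\tau(2^nz).$$

Then, with derivatives taken in $z$,

$$2\le\tau_n\le4\tau_{n+1},\qquad|t_n|\le C\tau_n,\qquad|t_n'|\le C2^n\tau_n^{3/2}.\tag{11}$$

By induction, (9) defines $x_n(z)$ for $n\ge1$ as an elliptic function with a pole at $z=0$. Indeed, at $z=0$ each argument of $W$ is an initial point or $\infty$, so $W$ is finite and $b\ne0$ there. Thus these functions are nonconstant. For all but countably many $z$, every $t_n$ is finite and every $x_n$ lies in $\mathbb C\setminus(P\cup Z)$. Estimates proved for such $z$ extend to the others by continuity.

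**Lemma 3:** There is a constant $A$ such that, for all $n\ge0$ and all $z$,

$$B_n:=\max_{0\le j\le m}\Lambda(x_{n-j})^{M_j}\le A\,(\tau_n+|x_{n+1}|).\tag{12}$$

**Proof:** Let $U\subset D(0,R)\setminus P$ be a compact neighbourhood of $Z$. Then $|b|\ge c>0$ outside $U$. Let $A_0$ bound $\Lambda^{M_0}$ on $U$, on $|x|\ge R$ and at the initial points. We take $A\ge A_0$ large and use induction on $n$.

Let $j\in\{0,\dots,m\}$ be the least index with $|x_{n-j}|\le R$. If there is none, or if $n-j\le0$, then $B_n\le A_0$. This covers $n=0$.

Otherwise the induction hypothesis and (11) give $B_{n-j-1}\le C_1A\tau_n$, with $C_1$ independent of $A$. For $j<l\le m$, the point $x_{n-l}$ occurs in $B_{n-j-1}$ with exponent $M_{l-j-1}\ge4M_l$. Hence every term of $B_n$ except the $j$th is at most

$$Y=\max\big(A_0,(C_1A\tau_n)^{1/4}\big).$$

We may assume $B_n>A\tau_n$. Then $Y/B_n$, $\tau_n/B_n$ and $1/B_n$ are uniformly small when $A$ is large. In particular, $B_n$ is the $j$th term. Also $x_n\notin U$: either $j>0$ and $|x_n|>R$, or $j=0$ and $\Lambda(x_n)^{M_0}>A_0$.

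Since $\sum_l1/M_l<1/12$, Lemma 2 gives $|G|\le CB_n^{1/2}$. By (9), for $A$ large,

$$|x_{n+1}|\ge c\,(B_n-mY-C\tau_n)-CB_n^{1/2}\ge cB_n/2.$$

Taking also $A\ge2/c$ completes the induction. ∎

It follows that $x_{n+1}\not\equiv x_{n-j}$ for $0\le j\le m$. This is clear if $x_{n-j}$ is constant. Otherwise $x_{n-j}(z_0)\in P$ for some $z_0$, and the identity together with (12) would give $|z-z_0|^{-16}=O(|z-z_0|^{-2})$. So, for all but countably many seeds, the interpolation nodes stay distinct and (3)–(4) is defined for all $n$.

**Lemma 4:** There is $c_0\in(0,1]$ such that, for $n\ge0$, $\alpha\in Z$ and $\tau_n<\infty$,

$$|x_n-\alpha|\le c_0\tau_n^{-1/8}\quad\Longrightarrow\quad|x_{n+1}-\alpha|\le\tfrac12|x_n-\alpha|.$$

**Proof:** Let $x_n$ be near $\alpha$. If $n\ge1$, then (11) and (12) give $B_{n-1}\le C\tau_n$. Since $6\sum_{j<m}1/M_j<1/8$, we obtain

$$\prod_{j=1}^m\Lambda(x_{n-j})^6\le C\tau_n^{1/8},\qquad\sum_{j=0}^m|\phi(x_{n-j})|^{M_j}\le C\tau_n.$$

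For $n=0$ these bounds are immediate. By (9) and (10),

$$|e_{n+1}|\le C\big(|e_n|^2\tau_n^{1/8}+|e_n|^N\tau_n\big)\le C(c_0+c_0^8)|e_n|.$$

It remains to take $c_0$ small. ∎

**Lemma 5:** There are constants $p_0,p_1\ge1$ with the following properties for all $n\ge0$.

(a) Wherever $|x_{n+1}|\le R$, we have $|x_{n+1}'|\le\tau_n^{p_0}\big(2^n+\sum_{j=0}^mx_{n-j}^\#\big)$.

(b) Let $r\le2^{-n}$. Suppose that $x_{n-m},\dots,x_n$ omit $Z$ on $D(z',r)$, that $\tau_n\le S$ there, and that $x_{n+1}(z')=\alpha\in Z$. Then

$$|x_{n+1}(z)-\alpha|\le S^{p_1}|z-z'|/r$$

whenever the right side is at most 1.

**Proof:** A rational function $h$ whose poles on the sphere lie in $P$ satisfies $|h(y)|+(1+|y|^2)|h'(y)|\le C\Lambda(y)^k$ for some $k$. Differentiate (9), and use Lemma 2, (11) and the bound $B_n\le C\tau_n$ from (12). This gives (a), constants being absorbed because $\tau_n\ge2$.

In (b), Montel's theorem and (a) give $|x_{n+1}'|\le S^{p_1}/r$ at the points of $D(z',r/2)$ where $|x_{n+1}|\le R$. Integrate along rays from $z'$, noting that $|\alpha|+1<R$. ∎

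Part (b) will produce a hole when an iterate hits a root at a nearby seed. The next lemma produces one when no nearby seed has hit a root so far.

**Lemma 6:** For each $\beta>0$ there is an integer $\ell$ with the following property. Suppose that $j\ge0$ and that $x_{j-m},\dots,x_j$ omit $Z$ on $D(w,\beta2^{-j})$. Then there are a point $z'$ of this disc and an index $j'\in[j,j+\ell]$ such that

$$\operatorname{dist}(x_{j'+k},Z)\le2^{-k}\quad\text{on }D(z',2^{-j'-k}/6)\quad\text{for every }k\ge0.\tag{13}$$

**Proof:** Suppose not, and let $(j_\nu,w_\nu)$ be a counterexample for $\ell=\nu$. On $\Delta=D(0,\beta)$ put

$$X_{\nu,i}(\zeta)=x_{j_\nu+i}(w_\nu+2^{-j_\nu}\zeta),\qquad i\ge-m.$$

Pass to a subsequence along which $2^{j_\nu}w_\nu\to a$ modulo $\Omega$. By Montel's theorem we may also assume that $X_{\nu,i}\to X_i$ locally uniformly on $\Delta$ for $-m\le i\le0$. The sets

$$F_i=\{\zeta\in\Delta:2^i(a+\zeta)\in\Omega\},\qquad i\ge0,$$

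are finite and increasing, and are nonempty for large $i$.

*Step 1. Let $i\ge1$, and suppose that $X_{\nu,i}\to X_i$ locally uniformly on $\Delta\setminus F_{i-1}$. If $X_i$ is holomorphic at $\zeta_0\in\Delta$, or extends holomorphically to it, then $X_i(\zeta_0)\notin Z$.*

Suppose that $X_i(\zeta_0)=\alpha\in Z$. For a large integer $I>i$, choose $\zeta'$ with $|\zeta'-\zeta_0|\le2^{-I}$ and $2^I(a+\zeta')\equiv1/3$ modulo $\Omega$. The closed disc of radius $2^{-I}/5$ about $\zeta'$ lies in $\Delta\setminus F_I$. On it $|X_i-\alpha|\le C_22^{-I}$, with $C_2>0$ independent of $I$. Fix $I$ so large that

$$2C_22^{-I}(36\cdot4^I)^{1/8}\le c_0.$$

Let $\nu\ge I$ be large and put $j'=j_\nu+I$. There is $z'$ with $2^{j'}z'\equiv1/3$ such that $D(z',2^{-j'}/6)$ corresponds, in the variable $\zeta$, to a subset of that closed disc. There $|x_{j_\nu+i}-\alpha|\le2C_22^{-I}$.

Doubling interchanges $1/3$ and $-1/3$ modulo $\Omega$. Hence on $D(z',2^{-j'-k}/6)$ we have $\tau_l\le36$ for $j'\le l\le j'+k$. By (11), also $\tau_l\le36\cdot4^I$ there for $j_\nu\le l\le j'$. So Lemma 4 applies at every step from $j_\nu+i$ to $j'+k$, and (13) follows. This contradicts the choice of $(j_\nu,w_\nu)$.

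*Step 2. Along a subsequence, for every $i\ge1$, the functions $X_{\nu,i}$ converge locally uniformly on $\Delta\setminus F_{i-1}$ to a function $X_i$ that is meromorphic on $\Delta$ and omits $Z$.*

Suppose that the limits up to index $i\ge0$ have been constructed. On a compact subset of $\Delta\setminus F_i$, the rescaled $\tau_{j_\nu+i}$ and the spherical derivatives of $X_{\nu,i-m},\dots,X_{\nu,i}$ are uniformly bounded for large $\nu$. By Lemma 5(a), the functions $\min(|X_{\nu,i+1}|,R)$ are locally Lipschitz there, uniformly in $\nu$. Thus, on a fixed neighbourhood of each point, either $|X_{\nu,i+1}|\le R$ or $|X_{\nu,i+1}|\ge R/4$. So this family is normal on $\Delta\setminus F_i$.

A subsequential limit omits $Z$ by Step 1. As $Z$ has at least three points, Picard's theorem extends the limit to $\Delta$. The extension omits $Z$, again by Step 1. A diagonal subsequence completes Step 2.

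*Step 3. Fix $i_0\ge1$ and $\zeta_0\in F_{i_0}$. Then $X_{i+1}(\zeta_0)=\infty$ for all $i\ge i_0$.*

At points outside $F_i$ where none of $X_i,\dots,X_{i-m}$ lies in $P$, the limit of (9) is

$$X_{i+1}=W(X_i,\dots,X_{i-m})+b(X_i)\,t(2^i(a+\zeta)).\tag{14}$$

Suppose that $X_{i+1}(\zeta_0)$ is finite. The limit of (12) gives $|\phi(X_{i-l})|^{M_l}=O(|\zeta-\zeta_0|^{-2})$ for $0\le l\le m$. Since $M_l>2$, no $X_{i-l}(\zeta_0)$ lies in $P$. So (14) holds on a punctured neighbourhood of $\zeta_0$, and its first term is bounded there. Its second term has a pole at $\zeta_0$, because $X_i(\zeta_0)\notin Z$. This is a contradiction.

*Step 4.* Since $W$ is bounded near $(\infty,\dots,\infty)$, there is $R'\ge R$ such that $|W|<R'$ whenever all its arguments have modulus greater than $R'$. The family $\{X_i\}_{i\ge1}$ omits $Z$, so it is equicontinuous at $\zeta_0$. By Step 3 there is a neighbourhood of $\zeta_0$ on which $|X_i|>R'$ for all $i>i_0$.

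For large $i$, this neighbourhood contains a zero of $t(2^i(a+\zeta))$. At that zero, (14) gives $|X_{i+1}|<R'$. This contradiction proves the lemma. ∎

We also need to know that large parameters are rare. Put

$$K_j=\sup_{i\ge0}4^{-i}\tau_{j+i},\qquad\text{so that}\qquad K_j\ge\tau_j\ge2,\quad K_{j+1}\le4K_j.$$

**Lemma 7:** For each $\eta>0$ there is $K\ge2$ such that, for all $z\in[0,1]^2$ outside a set of area $O(n^{-2})$,

$$K_j\le27n^3\quad(0\le j\le2n),\qquad\sum_{0\le j<n,\ K_j>K}\log K_j\le\eta n.\tag{15}$$

The implied constant depends on $\eta$.

**Proof:** Doubling preserves area on $\mathbb C/\Omega$, so $\{\tau_l>s\}$ has area at most $\pi/s$. Outside a set of area $O(n^{-2})$ we therefore have $\tau_l\le(n+l)^3$ for all $l\ge0$. This gives the first bound. For large $n$ it also shows that, if $j<n$, the supremum defining $K_j$ is attained at some $l=j+i<2n$.

Split the binary digits of $\operatorname{Re}z$ into maximal runs of equal digits. The lengths $L_1,L_2,\dots$ of the runs are independent, with $\operatorname{Prob}(L_\nu=k)=2^{-k}$. If digit $l+1$ lies in a run of length $L$, then $\tau_l\le4^{L+1}$. If moreover $K_j$ is attained at $l$, then $K_j\le4^{L+1}$ and $l-j\le L$. So this run accounts for at most $2L$ indices $j$. The sum in (15) is therefore at most

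$$\sum_{\nu=1}^{2n}2L_\nu(L_\nu+1)(\log4)\,\mathbf 1\{4^{L_\nu+1}>K\}.$$

The summands are independent and identically distributed with finite fourth moment. Their mean is below $\eta/4$ when $K$ is large. The centred sum has fourth moment $O(n^2)$, so by Markov's inequality the sum exceeds $\eta n$ with probability $O(n^{-2})$. ∎

**Proof of Theorem 2:** Let $T(z)$ be the least $j\ge0$ with $K_j<\infty$ and $\operatorname{dist}(x_j,Z)\le c_0K_j^{-1/8}$, and put $T=\infty$ if there is none. We first prove

$$|\{z\in[0,1]^2:T(z)>2n\}|=O(n^{-2}).\tag{16}$$

Consider a point $w$ with $T(w)>2n$ and $K_0(w)<\infty$. In Steps 1–3, $K_j$ means $K_j(w)$. For $0\le j\le n$, let $r_j$ be the largest radius $r\le2^{-j}$ such that $x_{-m},\dots,x_j$ omit $Z$ on $D(w,r)$. These radii are positive and nonincreasing, and $r_0=1$. If $r_{j+1}<\min(r_j,2^{-j-1})$, then there is a point $z'$ with

$$|z'-w|=r_{j+1},\qquad x_{j+1}(z')\in Z.\tag{17}$$

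*Step 1. There is a constant $p$ such that $r_{j+1}\ge r_jK_j^{-p}$ for $j<n$.*

Let $p\ge3$ and suppose that the inequality fails. Then (17) holds. Put $r=r_j/(4K_j^{1/2})$. The disc $D(z',r)$ lies in $D(w,2r)$, where $\tau_j\le4K_j$ and $x_{j-m},\dots,x_j$ omit $Z$. Since $K_j\ge2$, we can fix $p$, depending only on $p_1$ and $c_0$, so that

$$4(4K_j)^{p_1}K_j^{1/2-p}\le c_0(4K_j)^{-1/8}.$$

Lemma 5(b) now gives $\operatorname{dist}(x_{j+1}(w),Z)\le c_0K_{j+1}^{-1/8}$. This contradicts $T(w)>2n$.

*Step 2. Selection of scales.*

Take $K$ from Lemma 7 with $\eta=1/(5p)$. Let $E$ be the set of points of $[0,1]^2$ that satisfy (15) and have $T>2n$. For $w\in E$,

$$\sum_{j<n}\log(r_j/r_{j+1})\ge n\log2.$$

The terms with $r_{j+1}>\frac34r_j$ contribute at most $n\log\frac43$. By Step 1, those with $K_j>K$ contribute at most $n/5$, and every other term is at most $p\log K$. Since $\log\frac32>\frac25$, at least $n/(5p\log K)$ indices $j<n$ satisfy

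$$K_j\le K,\qquad r_{j+1}\le\tfrac34r_j.\tag{18}$$

*Step 3. A hole at each selected scale.*

Put $\delta=c_0(27n^3)^{-1/8}$. By (15), a disc misses $E$ if $\operatorname{dist}(x_i,Z)\le\delta$ on it for some $0\le i\le2n$. Put $\beta=1/(2K^{1/2})$, and let $j$ satisfy (18).

Suppose first that $r_j<\beta2^{-j}$. Then (17) holds, and $\tau_j\le4K$ on $D(w,r_j)$. Apply Lemma 5(b) on $D(z',r_j/4)$. It shows that the disc of radius $\delta(4K)^{-p_1}r_j/4$ about $z'$ misses $E$.

Suppose instead that $r_j\ge\beta2^{-j}$. Apply Lemma 6 and take $k=\lceil\log_2(1/\delta)\rceil$ in (13). For large $n$ we have $j'+k\le2n$. So a disc of radius $2^{-\ell}\delta r_j/12$, centred within $r_j$ of $w$, misses $E$.

Thus Lemma 1 applies to $E$, with the selected $r_j$ as radii, $J\ge cn$ and $\sigma=cn^{-3/8}$. It gives

$$|E|\le C(n^{-1/4}\log n)^9=O(n^{-2}).$$

Together with Lemma 7, this proves (16).

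*Step 4. Convergence and cost.*

By (16), $T$ is finite almost everywhere. Let $\alpha$ be a root nearest to $x_T$. Since $\tau_{T+i}\le4^iK_T$, Lemma 4 gives inductively

$$|e_{T+i}|\le2^{-i}c_0K_T^{-1/8}\le c_0\tau_{T+i}^{-1/8}\qquad(i\ge0).$$

Hence $x_n\to\alpha$. Moreover, for $n\ge T$ we have $|t_n||e_n|^N\le C|e_n|^3$, because $N\ge11$.

So, from a bounded number of steps after $T$ onwards, (6) yields (7) with a constant independent of the seed. The rest of the proof of Theorem 1 applies and proves (i). It also gives (8) with $n_0\le T+C$.

If $z$ is uniform on the unit square, then $t(z)$ has density proportional to $1/|t^3-t|$. The spherical density $1/(\pi(1+|t|^2)^2)$ is bounded by a constant multiple of this. Thus (16) gives $\operatorname{Prob}(n_0>n)\le Cn^{-2}$, and $n_0$ has finite mean. Finally, the error at step $n_0+i$ is at most $\varepsilon$ once $\rho_m^i\ge\log_2(1/\varepsilon)$. This proves (ii). ∎

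**Remark 1:** The successful seeds have full measure but do not form an open set, since (4) breaks down on a countable dense set. Even almost everywhere convergence is impossible in McMullen's one-variable setting when the roots are attracting fixed points, because their basins would then be open and dense.

**Remark 2:** Lemma 6 is proved by compactness, so we obtain no explicit bound for $C$ in terms of the degree. For functions outside the class of Theorem 2, only the local Theorem 1 is claimed.

## 4 The established methods

The closest local methods are those of Traub [14]. One form of them is

$$x_{n+1}=x_n-u(x_n)-\frac{\widetilde H_n''(x_n)}{2f'(x_n)}u(x_n)^2,\tag{19}$$

where $\widetilde H_n$ interpolates $f$ and $f'$ at the last $m+1$ points. The order is $\rho_m$, which for $m=1$ is the order obtained in [13]. Memory is necessary for such orders. By the Kung–Traub bound, proved in general by Colbrook [2], two evaluations without memory give order at most 2.

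The closest global result for complex polynomials is that of Sumi [12], for the iteration

$$x_{n+1}=x_n-\lambda_nu(x_n).\tag{20}$$

If the $\lambda_n$ are independent and uniform in $|\lambda-1|\le r$, with $1/2<r<1$, then (20) converges almost surely to a root from every noncritical point, with a geometric error bound. The idea of destroying unwanted attractors by a varying parameter is taken from that work. Huynh and Engquist [5] obtain almost sure convergence with an eventual quadratic rate for a randomized Newton method in optimization. In (3)–(4), only the seed is chosen, and the order exceeds 2.

Wang, Chen and Xia [15] combine global convergence with order $1+\sqrt3$ for real, concave, decreasing functions under slope and smoothness assumptions. Their safeguard uses comparisons. Hubbard, Schleicher and Sutherland [4] keep Newton's formula and run it from a degree-dependent set of initial points.

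## 5 Numerical values of the order and efficiency

Table 1 lists the values obtained from (2) and Definition 2. Every method in it uses two evaluations per iteration.

**Table 1.** Orders, efficiency indices and initial data.

| Method | Order | Efficiency index | Initial data covered |
|---|---|---|---|
| Newton (1) | 2 | 1.414 | near the root |
| Thukral [13] | 2.732 | 1.653 | near the root |
| (19), $m=2$ | 2.920 | 1.709 | near the root |
| (3)–(4), $m=1$ | 2.732 | 1.653 | as in Theorems 1 and 2 |
| (3)–(4), $m=2$ | 2.920 | 1.709 | as in Theorems 1 and 2 |
| (3)–(4), $m=3$ | 2.974 | 1.725 | as in Theorems 1 and 2 |
| (3)–(4), $m=4$ | 2.992 | 1.730 | as in Theorems 1 and 2 |
| Upper bound [1] | 3 | 1.732 | |

All results concern exact arithmetic, and no experiments are reported. The exponents $N$ and $M_j$ were chosen to simplify the proof and are not tuned for floating-point use.

## 6 Conclusion

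We have constructed rational secant-type methods with two evaluations per iteration whose orders start at $1+\sqrt3$ and approach the limit 3 for this kind of information. For complex polynomials of degree at least three with simple roots, they converge from all distinct initial points outside a finite set, for almost every seed. For a fixed polynomial and fixed initial points, the search for the root adds only a constant to the mean number of iterations. Bounding this constant in terms of the degree and the separation of the roots remains open.
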